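# Stability of signed threshold networks: finitely many obstructions and a linear-time test

Claude

*Autonomous unpublished manuscript*

**Abstract.** A signed graph is stable if every threshold network defined on it converges to a fixed point under parallel update. Goles, Montealegre, Ríos-Wilson and Sené proved that this happens exactly when every induced subgraph has negative stability index. Their criterion involves exponentially many subgraphs and an index that is NP-hard to compute. We show that it suffices to test the connected induced subgraphs in which the number of edges exceeds the number of nodes by at most an absolute constant. In fact, there are only finitely many obstructions to stability up to subdivision. We also describe the structure of stable graphs, and deduce that stability can be decided in linear time. With self-loops of weight 2, the problem becomes coNP-complete.

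**Keywords:** threshold networks, signed graphs, stability index, forbidden subdivisions, tree decompositions

## 1. Introduction

Threshold networks go back to the formal neurons of McCulloch and Pitts [1]. Each node of a graph holds a state in $\{-1,1\}$ and updates it by comparing a weighted sum of states with a threshold. Goles and Olivos [2] proved that, with symmetric weights and parallel update, every orbit ends in a fixed point or in a cycle of period two. We consider weights $\pm1$ and ask which signed graphs are *stable*, that is, have only fixed points as attractors for every choice of thresholds.

Goles and Ruz [3] characterized the stable unsigned graphs. Goles, Montealegre, Ríos-Wilson and Sené [4] extended the result to signed graphs: a graph is stable if and only if its *stability index* $\mathcal S$ is negative on all induced subgraphs. They point out that the index is NP-hard to compute, list the obstructions on at most four nodes with positive self-loops, and propose a further study of forbidden subgraphs. To our knowledge, no general description of the obstructions and no polynomial-time test have been given.

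Several lines of work are close to this question. A signed graph with positive self-loops is stable if its loopless adjacency matrix has smallest eigenvalue greater than $-2$. Such graphs are classified in [5], but they do not even include all trees, which are stable. The complexity of finding limit cycles in a given Boolean network is studied in [6, 7], whereas here the thresholds are not given. Finiteness questions have also been studied for critically frustrated signed graphs [8], where the frustration index is fixed in advance and minimality refers to edge deletion.

In this article we strengthen the characterization of [4] in two ways.

- We prove that minimal unstable graphs have antifrustration index bounded by an absolute constant. Consequently $\mathcal S$ only has to be tested on subdivisions of finitely many graphs (Theorem 2).
- We prove that stable graphs are glued, along separators of bounded size, from cliques with boundedly many extra nodes (Theorem 1). This lets us decide stability in linear time (Theorem 3), also for block-sequential update schemes.

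The second result depends on the weights being $\pm1$: with self-loops of weight 2 the problem is coNP-complete (Theorem 4). The constants in our proofs are very large, and we do not compute them.

### 1.1. Structure of the article

Section 2 fixes notation and states the results we quote. Section 3 gives elementary properties of stable graphs. Section 4 proves the structure theorem. We apply it to minimal unstable graphs in Section 5 and to the decision problem in Section 6.

## 2. Preliminaries

**Signed graphs.** A signed graph $(G,w)$ has node set $V$ and a symmetric matrix $W=(w_{ij})$ with entries in $\{-1,0,1\}$. It has $n$ nodes, $m$ edges, $d^+$ positive self-loops and $d^-$ negative self-loops. Self-loops do not count as edges, and they are ignored in degrees, cycles and cliques. We often omit $w$. The graph is *looped* if $w_{ii}=1$ for all $i$.

*Switching* at a node reverses the signs of its edges. A cycle is *frustrated* if it has an odd number of positive edges. The *antifrustration index* $\rho(G)$ is the least number of positive edges that can be reached by switching. The stability index of [4] is
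$$\mathcal S(G)=-n-d^++d^-+2m-4\rho(G).$$

**Threshold networks.** Given $b\in\mathbb Z^V$, a node $i$ updated in a configuration $x\in\{-1,1\}^V$ takes the sign of $(Wx)_i-b_i$, and keeps its state if this number is zero. Updates are parallel unless stated otherwise. The graph is *stable* if, for every $b$, every orbit reaches a fixed point.

**The quadratic form.** Put
$$\langle y,z\rangle=y^{\mathsf T}(W+I)z,\qquad q(y)=\tfrac12\langle y,y\rangle ,$$
so that $q(y\pm z)=q(y)+q(z)\pm\langle y,z\rangle$. We identify nodes and sets of nodes with their indicator vectors. A vector is *ternary* if its entries lie in $\{-1,0,1\}$. Expanding $q$ gives $\mathcal S(G)=-2\min\{q(y):y\in\{-1,1\}^V\}$. The main result of [4] therefore reads as follows.

**Proposition 1** ([4, Theorems 2 and 3]). *A signed graph is stable if and only if $\mathcal S<0$ on all its nonempty induced subgraphs, that is, if and only if $q(y)>0$ for every nonzero ternary vector $y$.*

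In particular, stability is preserved by switching and by taking induced subgraphs.

**Tree decompositions.** A *separation* is a pair $(A,B)$ with $A\cup B=V$ and no edge between $A\setminus B$ and $B\setminus A$. Its *order* is $|A\cap B|$. A set $Y$ is *$k$-linked* if any $Y_1,Y_2\subseteq Y$ with $|Y_1|=|Y_2|\le k$ are joined by $|Y_1|$ disjoint paths, where one-node paths are allowed. In that case every separation of order less than $k$ satisfies
$$\min(|A\cap Y|,|B\cap Y|)\le |A\cap B|. \tag{1}$$

The *adhesion sets* of a tree decomposition are the intersections of adjacent bags. We call a tree decomposition *$k$-good* if its adhesion sets have size less than $k$, its bags are $k$-linked in $G$, and no bag is contained in an adjacent bag.

**Proposition 2** (Korhonen [9, Theorem 1.2]). *For fixed $k$, a $k$-good tree decomposition of any graph can be computed in time $O(n+m)$.*

Korhonen computes a $k$-lean decomposition, which has the first two properties. The third is obtained by merging a bag into an adjacent bag that contains it.

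A *theta* consists of two nonadjacent nodes joined by three internally disjoint paths. A *prism* consists of two disjoint triangles joined by three disjoint paths.

**Proposition 3** (Abrishami, Alecu, Chudnovsky, Hajebi and Spirkl [10]). *For all $\omega$ and $p$, the following graphs have bounded treewidth: those with clique number at most $\omega$, no induced theta or prism, and no two nodes joined by more than $p$ internally disjoint paths.*

This is a special case of their theorem that $t$-clean graphs with no strong $k$-block have bounded treewidth. Indeed, large complete bipartite graphs and subdivided walls contain induced thetas, line graphs of large subdivided walls contain induced prisms, and any two nodes of a strong $k$-block are joined by $k$ internally disjoint paths.

For a set $K$ of nodes, a *$K$-path* has two distinct ends in $K$ and no other node in $K$.

**Proposition 4** (Gallai [11]). *A graph has either $t$ disjoint $K$-paths or a set of at most $2t-2$ nodes meeting all $K$-paths.*

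We write $\mathrm R(s,t)$ for the Ramsey number that forces an independent set of size $s$ or a clique of size $t$.

## 3. Roots of a Stable Graph

We first reduce to looped graphs. Let $G^\circ$ be obtained from $G$ by setting $w_{ii}=1$ for all $i$.

**Lemma 1.** *A signed graph $G$ is stable if and only if it has no negative self-loop, each component has at most one node without a self-loop, and $G^\circ$ is stable.*

*Proof.* A node with a negative self-loop has $q=0$, so assume there is none. If some component has two loopless nodes, take a shortest path between two such nodes, say with $p$ nodes. Assign signs along it so that each edge contributes $-1$ to $q$. The resulting vector has $q=(p-1)-(p-1)=0$. Adding positive self-loops cannot decrease $q$, so the third condition is also necessary.

Conversely, the form of $G^\circ$ is integer-valued, so it is at least 1 on nonzero ternary vectors. On each component, the form of $G$ is smaller by at most $1/2$. ∎

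In a looped graph, a *root* is a ternary vector with $q=1$. Every node is a root. Every induced path carries a root, obtained by assigning signs as above, and its restriction to a subpath is again a root. Roots are *disjoint* if their supports are.

**Lemma 2.** *Let $G$ be looped and stable.*

(a) *If $y_1,\dots,y_r$ are disjoint roots, then $(\langle y_i,y_j\rangle)_{i,j}$ is the matrix $W+I$ of a stable looped graph. We call it the quotient on $y_1,\dots,y_r$.*

(b) *Every induced cycle is frustrated. Every clique can be made positive by switching, and $G$ has no induced theta or prism.*

(c) *No two nodes have three pairwise nonadjacent common neighbors.*

*Proof.* (a) The inequalities $q(y_i\pm y_j)\ge1$ give $|\langle y_i,y_j\rangle|\le1$ for $i\ne j$. A ternary combination of disjoint roots is ternary, so the quotient is stable.

(b) An induced cycle that is not frustrated carries a ternary vector for which each edge contributes $-1$, giving $q=0$. In particular, once the edges of a clique at one of its nodes are switched to positive, all its edges are positive. In a theta, three induced cycles cover each edge exactly twice, and in a prism five do. These cycles cannot all have an odd number of positive edges.

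(c) Take an independent set of common neighbors of $a$ and $b$. Let $r_+$ of them satisfy $|\langle x,a+b\rangle|=2$. The other $r_-$ satisfy $|\langle x,a-b\rangle|=2$. Adding the corresponding nodes to $a\pm b$ with suitable signs lowers $q$ by one each time. Hence $2\pm\langle a,b\rangle-r_\pm\ge1$, and so $r_++r_-\le2$. ∎

## 4. Structure of Stable Graphs

The aim of this section is the following theorem.

**Theorem 1.** *There is a constant $k$ with the following property. In every $k$-good tree decomposition of a stable looped graph, each bag $X$ has a subset $Z_X$ of size at most $10k$ such that $X\setminus Z_X$ is a clique meeting each adjacent bag in at most one node.*

The proof uses three lemmas. Throughout the section, $G$ is looped and stable.

### 4.1. Attachments to a clique

Let $K$ be a clique, switched to be positive. For a root $y$ disjoint from $K$, put $N_K(y)=\{u\in K:\langle y,u\rangle\ne0\}$. The triangles of the quotient on $y$ and the nodes of $K$ are frustrated, so all nonzero products $\langle y,u\rangle$ are equal. We always choose the sign of $y$ so that they equal 1.

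We say that $y$ *splits* $K$ if $3\le|N_K(y)|\le|K|-2$. A node outside $K$ is *nearly complete* if it has at most one non-neighbor in $K$.

**Lemma 3.** *Let $y,y'$ be disjoint roots outside $K$. Put $N=N_K(y)$, $N'=N_K(y')$ and $\varepsilon=\langle y,y'\rangle$. Then*
$$\min(|N\setminus N'|,\,|N'\setminus N|)\le1-\varepsilon, \tag{2}$$
$$\min(|N\cap N'|,\,|K\setminus(N\cup N')|+1)\le1+\varepsilon. \tag{3}$$
*Moreover:*

(a) *No two disjoint roots both split $K$.*

(b) *Suppose $|K|\ge6$, and let $z$ be the root of an induced path outside $K$ with $|N_K(z)|\ge3$. Then the path contains a nearly complete node or a subpath whose root splits $K$.*

*Proof.* For disjoint $A,B\subseteq K$ we have $2q(A-B)=|A|+|B|+(|A|-|B|)^2$. So $q(A-B)=t$ when $|B|=t$ and $|A|\in\{t-1,t\}$.

Let $t$ be the minimum in (2). Choose $A\subseteq N'\setminus N$ and $B\subseteq N\setminus N'$ of size $t$. Then
$$1\le q(y-y'+A-B)=2-\varepsilon+t-2t,$$
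which is (2). Now let $t$ be the minimum in (3). Since $\varepsilon\ge-1$, we may assume $t\ge1$. Choose $B\subseteq N\cap N'$ of size $t$ and $A\subseteq K\setminus(N\cup N')$ of size $t-1$. Then $1\le q(y+y'+A-B)=2+\varepsilon-t$, which is (3).

Adding (2) and (3) shows that one of $|N|$, $|N'|$, $|K\setminus N|+1$, $|K\setminus N'|+1$ is at most 2. This proves (a).

For (b), a node with at least three neighbors in $K$ either splits $K$ or is nearly complete. If the path has no such node, the shortest initial subpath whose root has $|N_K|\ge3$ satisfies $|N_K|\le4\le|K|-2$. ∎

The next lemma says that a large clique is, up to a few nodes, a block of the graph.

**Lemma 4.** *Let $K_0$ be a clique with $|K_0|\ge6$. There are a clique $K$ and a set $Z$ with $|K|\ge|K_0|$, $|K_0\setminus K|\le2$ and $|Z|\le8$ such that each component of $G-Z-E(K)$ contains at most one node of $K$.*

We call these components *pieces*.

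*Proof.* Let $K$ be a largest clique sharing at least three nodes with $K_0$. It is a maximal clique, so each nearly complete node misses exactly one node of $K$. Two adjacent nearly complete nodes miss the same node: (3) forces $\varepsilon=1$, and then (2) applies.

Every node of $K_0\setminus K$ has at least three neighbors in $K$. At most one of them splits $K$. The others are nearly complete and pairwise adjacent, so they miss the same node. Deleting at most two nodes therefore turns $K\cup K_0$ into a clique. By the choice of $K$, we get $|K_0\setminus K|\le2$, and hence $|K\cap K_0|\ge4$.

It follows that nearly complete nodes are pairwise nonadjacent. Otherwise two of them could replace the node they miss, contradicting the choice of $K$. Any three nearly complete nodes have at least three common neighbors in $K$. By Lemma 2(c), the set $Z_0$ of nearly complete nodes thus has size at most 2.

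Suppose that $G-Z_0-E(K)$ has four disjoint $K$-paths, with ends $a_i,b_i$. Shorten each one so that it is induced apart from the edge $a_ib_i$. Its interior carries a root $y_i$ with $a_i,b_i\in N_K(y_i)$. By Lemma 3(a) and (b), three of these roots, say $y_1,y_2,y_3$, satisfy $N_K(y_i)=\{a_i,b_i\}$. By (2) their pairwise products are $-1$. Then $q(y_1+y_2+y_3)=0$, a contradiction.

By Proposition 4, at most six nodes meet all these $K$-paths. Together with $Z_0$ they form $Z$. ∎

### 4.2. Treewidth and large bags

**Lemma 5.** *For every $\omega$ there is $\tau(\omega)$ such that every stable looped graph with clique number at most $\omega$ has treewidth at most $\tau(\omega)$.*

*Proof.* Put $s=\mathrm R(3,\omega+1)+7$ and $p=\mathrm R(3,s)$. By Lemma 2(b) and Proposition 3, it suffices to show that no nodes $a,b$ are joined by $p$ internally disjoint paths of length at least two.

Suppose they are, and shorten the paths so that each is induced apart from a possible edge $ab$. Their interiors carry disjoint roots $y_1,\dots,y_p$. In the quotient on $a,b,y_1,\dots,y_p$, each $y_i$ is adjacent to $a$ and $b$. By Lemma 2(c) and the choice of $p$, we may assume that $y_1,\dots,y_s$ are pairwise adjacent.

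Now take the quotient on $y_1,\dots,y_6$ and the individual nodes in the supports of $y_7,\dots,y_s$. There $K=\{y_1,\dots,y_6\}$ is a clique, and $N_K(y_i)=K$ for $7\le i\le s$. By Lemma 3, all but at most one of these $s-6$ supports contain a nearly complete node. By Lemma 2(c), no three such nodes are pairwise nonadjacent. So $\omega+1$ of them form a clique of $G$, a contradiction. ∎

The first step below is an irrelevant-node argument in the style of Robertson and Seymour [12].

*Proof of Theorem 1.* Put $\omega_0=36\cdot19^{18}+11$ and $k=\max(18,\tau(\omega_0)+2)$. If $|X|\le10k$, take $Z_X=X$. Otherwise choose $Y\subseteq X$ with $|Y|=10k$. Let $H$ be a minimal induced subgraph that contains $Y$ and in which $Y$ is $k$-linked.

If $H$ had treewidth at most $\tau(\omega_0)$, it would have a separation of order less than $k$ with at least a third of $Y$ on each side. This contradicts (1). By Lemma 5, $H$ therefore has a clique $K_0$ with $|K_0|>\omega_0$. Apply Lemma 4 to $K_0$ in $G$, obtaining $K$ and $Z$.

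*Step 1: each piece contains at most 9 nodes of $Y$.* Suppose a piece $D$ contains more. The separation $(A,B)=(D\cup Z,\,V\setminus(D\setminus K))$ has order at most 9, so $|B\cap Y|\le9$ by (1). Thus $Q=B\cap(A\cup Y)$ has at most 18 nodes.

Any system of disjoint paths of $H$ with ends in $Y$ meets $B$ in a system of disjoint paths with ends in $Q$. There are at most $19^{18}$ patterns describing which ends are joined. For each pattern that occurs, fix one realization by disjoint induced paths in $V(H)\cap B$. An induced path has at most two nodes in $K$, so these realizations use at most $36\cdot19^{18}$ nodes of $K$ altogether.

Since $K\subseteq B$, some node $v\in(K_0\cap K)\setminus Y$ is used by none of them. Rerouting through the fixed realizations shows that $Y$ is $k$-linked in $H-v$. This contradicts the minimality of $H$.

*Step 2: $K\subseteq X$ and $|K|\ge k$.* The pieces disjoint from $K$ are components of $G-Z$, and together they contain at most 8 nodes of $Y$. Otherwise some union $U$ of them contains between 9 and 17 nodes of $Y$, and $(U\cup Z,V\setminus U)$ violates (1).

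Hence at least $(10k-16)/9\ge k$ pieces meet both $Y$ and $K$. This gives $k$ disjoint paths from $X$ to $K$. The clique $K$ lies in some bag, and adhesion sets have size less than $k$, so that bag is $X$.

*Step 3: $|X\setminus(K\cup Z)|\le8$.* Otherwise take nine such nodes, let $U$ be the union of their pieces, and put $j=|U\cap K|\le9$. The separation $(U\cup Z,\,V\setminus(U\setminus K))$ has order at most $8+j<k$. Its first side contains at least $9+j$ nodes of $X$, and its second side contains $K$. This violates (1).

*Step 4: the adhesion sets.* The neighborhood $N(C)$ of a component $C$ of $G-X$ lies in an adhesion set. Let $Z_X$ consist of $X\setminus(K\setminus Z)$ and the neighborhoods of the at most eight components of $G-X$ that meet $Z$. Then $|Z_X|\le16+8k\le10k$ and $X\setminus Z_X\subseteq K\setminus Z$. A component that avoids $Z$ lies in one piece together with its neighbors outside $Z$. So every component of $G-X$ has at most one neighbor in $X\setminus Z_X$.

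Let $X'$ be a bag adjacent to $X$, and let $C$ be a component of $G-X$ that meets $X'$. Then $N(C)\subseteq X\cap X'$. If the inclusion were strict, the separation $(C\cup N(C),V\setminus C)$ would violate (1) for the set $X'$. Hence $X\cap X'=N(C)$, which completes the proof. ∎

## 5. Minimal Unstable Graphs

A *subdivision* of a looped graph is obtained by replacing some negative edges with paths of negative edges through new looped nodes. The following theorem strengthens Proposition 1.

**Theorem 2.** *There is an absolute constant $\rho_0$ such that the following hold.*

(a) *A signed graph is stable if and only if $\mathcal S(G')<0$ for every connected induced subgraph $G'$ with $\rho(G')\le\rho_0$ and $m(G')\le n(G')+2\rho_0$.*

(b) *Let $\mathcal F$ be the finite set of nonempty looped graphs with at most $10\rho_0+3$ nodes and $q(V)=0$. A looped graph is stable if and only if none of its induced subgraphs can be switched to a subdivision of a member of $\mathcal F$.*

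We first bound the degrees and the treewidth of minimal unstable graphs. We then show that a large antifrustration index would produce a long layered structure, and that no such structure exists.

### 5.1. Critical graphs

A looped graph is *critical* if it is unstable and all its proper induced subgraphs are stable. After switching, such a graph satisfies $q(V)\le0$. **From now on, critical graphs are always switched in this way.** A set $S$ of nodes is *tight* if $q(S)=1$.

The next lemma adapts the argument behind Ovsienko's theorem on critical unit forms (see [13]) to ternary vectors.

**Lemma 6.** *Let $G$ be critical.*

(a) *$\langle V,v\rangle=0$ for every node $v$. That is, each node has exactly two more negative edges than positive edges.*

(b) *$q(z)\ge1$ for every nonconstant integer vector $z$ with $\max z-\min z\le2$.*

(c) *$G$ is connected, $\mathcal S(G)=0$, and the number of positive edges is $\rho(G)=(m-n)/2$.*

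*Proof.* Looped graphs on at most two nodes are stable, so $n\ge3$. For each $v$ we have
$$1\le q(V-v)=q(V)+1-\langle V,v\rangle ,$$
so $\langle V,v\rangle\le q(V)\le0$. Summing over $v$ gives $2q(V)\le nq(V)$. Hence $q(V)=0$, and every $\langle V,v\rangle$ vanishes.

By (a), adding a constant vector to $z$ does not change $q(z)$. A vector as in (b) can be shifted to $y$ or $2y$, where $y$ is ternary and nonzero and has a zero entry. This proves (b).

A component $C$ has $q(C)=0$ by (a), so $C=V$ by (b). Also by (b), the vector $V$ minimizes $q$ on $\{-1,1\}^V$. So the present switching has $\rho(G)$ positive edges, and $0=q(V)=n-m+2\rho(G)$. ∎

Part (b) applies to vectors with entries in $\{0,1,2\}$, which the definition of stability does not control. We use this several times.

**Lemma 7.** *There are constants $\Delta$ and $\tau$ such that every critical graph has maximum degree at most $\Delta$ and treewidth at most $\tau$. Moreover, for every tight set $S$, at most $2\Delta$ nodes $x$ satisfy $\langle S,x\rangle\ne0$.*

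*Proof.* Fix a node $v$. Let $K_0$ be a clique of size at least 6 in the stable graph $G-v$, and take $K$ and $Z$ from Lemma 4. Put $K'=K\setminus Z$ and $Z'=Z\cup\{v\}$. By Lemma 2(b) there are signs $\sigma_u$ with $w_{uu'}=\sigma_u\sigma_{u'}$ on $K'$. The edges between different pieces $D$ are exactly the edges of $K'$, so
$$90\ge2q(Z')=2q(V-Z')=\sum_D2q(D)+\Big(\sum_{u\in K'}\sigma_u\Big)^2-|K'|\ge|K'|.$$
Hence $|K_0|\le98$, and $G$ has clique number at most 99. Lemma 5 bounds the treewidth of $G-v$, and thus that of $G$.

If $v$ had negative edges to four pairwise nonadjacent nodes $x_i$, then $q(2v+x_1+\dots+x_4)=0$, contradicting Lemma 6(b). So $v$ has fewer than $\mathrm R(4,100)$ negative edges. By Lemma 6(a), we may take $\Delta=2\mathrm R(4,100)$.

Finally, let $S$ be tight, and suppose $|V\setminus S|\ge2$. By Lemma 6(b), $|\langle S,x\rangle|\le1$ for $x\notin S$, and the matrix of products of $S$ and the nodes outside $S$ defines a critical graph. Hence at most $\Delta$ nodes outside $S$ have $\langle S,x\rangle\ne0$. This bound is trivial if $|V\setminus S|=1$. The set $V\setminus S$ is also tight, and $\langle V-S,x\rangle=-\langle S,x\rangle$. So the same bound holds for the nodes inside $S$. ∎

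### 5.2. Strips

Put $c=(\tau+1)\Delta$. A *strip of length $\ell\ge1$* in a critical graph is a sequence $X_0,\dots,X_{\ell+1}$ of disjoint node sets, called *layers*, of which $X_1,\dots,X_\ell$ are called *inner*. We require that:

- every layer contains both ends of a positive edge;
- consecutive layers are joined by at most $c$ edges, and other pairs of layers by none;
- every neighbor of a node in an inner layer belongs to some layer.

Any three or more consecutive layers again form a strip.

**Lemma 8.** *For every $\ell$, a critical graph with sufficiently many positive edges has a strip of length $\ell$.*

*Proof.* Take a rooted binary tree decomposition of width at most $\tau$. Let $A_t$ be the union of the bags at and below $t$, and let $p(t)$ count the positive edges inside $A_t$. At most $c$ edges leave $A_t$. Also, $p(t)$ exceeds the sum of the values at the children of $t$ by at most $\binom{\tau+1}2$.

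Descend from the root, always to a child of largest value. The number of distinct values met tends to infinity with the number of positive edges. So we obtain an arbitrarily long chain of sets $A_t$ in which successive values differ by more than $c$. The difference of any two of these sets contains both ends of a positive edge.

Apply the sunflower lemma [14] to the edge boundaries of these sets. We get a subchain $A_0\subset\dots\subset A_{\ell+2}$ such that each edge leaves either all of its members or at most one. Put $X_i=A_{i+1}\setminus A_i$. An edge with an end in some $X_i$ cannot leave all members, so it leaves at most one. Hence the $X_i$ form a strip. ∎

**Lemma 9.** *The length of a strip is bounded by an absolute constant.*

*Proof.* Suppose there are arbitrarily long strips. A *strand* of a strip is a subset $T$ of the union of its layers that meets every inner layer and satisfies $\langle T,x\rangle=0$ for every node $x$ of an inner layer. By Lemma 6(a), the union of all layers is a strand. A strand restricts to a strand of every substrip.

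If $T$ is a strand and $U=T\cap X_1$, then $\langle U,T-U\rangle=-2q(U)<0$. So some edge of $G[T]$ leaves $X_1$, and a strip has at most $2c$ disjoint strands. Let $r$ be the largest number such that arbitrarily long strips can be partitioned into $r$ strands. Choose $\ell_0$ so that no strip of length $\ell_0$ can be partitioned into more than $r$ strands. Fix a sufficiently long strip partitioned into $r$ strands. From now on, $T$ and $T'$ denote strands of this partition.

A *window* is a run of $(2c\Delta+1)(2c+1)(\ell_0+3)$ consecutive inner layers.

*Step 1: each window contains a tight subset of $T$ that includes $T\cap X_i$ for some layer $X_i$ of the window.*

Let $U$ be the part of $T$ in the window. Then $2q(U)=-\langle U,T-U\rangle\le2c$. Singletons are tight, so we may partition $U$ into as few tight sets $S_1,\dots,S_h$ as possible. Their pairwise products are nonnegative, since two with a negative product would have a tight union by Lemma 6(b). Hence $h\le q(U)\le c$.

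By Lemma 7, the window has a run of $(2c+1)(\ell_0+2)$ layers whose nodes are orthogonal to every $S_j$. Within this run, the layers missed by $S_j$ are consecutive. Indeed, the part $S'$ of $S_j$ between two missed layers satisfies $2q(S')=\langle S_j,S'\rangle=0$, so it is empty.

There are therefore $\ell_0+2$ consecutive layers such that each $S_j$ meets all of them or none. The sets $S_j$ that meet them partition the restriction of $T$ into strands of this substrip. By the choice of $\ell_0$ there is only one such set, and it is as required.

*Step 2: prefixes.* A *prefix* of $T$ is a set $H$ with $T\cap X_0\subseteq H\subseteq T\setminus X_{\ell+1}$. It *ends in* a window if it contains all nodes of $T$ before the window and none after it. For prefixes $H$ of $T$ and $H'$ of $T'$, where possibly $T=T'$, define
$$\kappa(H,H')=\langle H,\,H'-T'\rangle .$$
Write $H\prec H'$ if, for some inner layer, $H$ lies entirely before that layer and $T'\setminus H'$ lies entirely after it.

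For prefixes $H,J$ of $T$ and $H',J'$ of $T'$, bilinearity gives
$$\langle J-H,J'-H'\rangle=\kappa(J,J')-\kappa(J,H')-\kappa(H,J')+\kappa(H,H'). \tag{4}$$
Strands are orthogonal to the nodes of inner layers. Hence
$$\theta(T,T')=\kappa(H,H')-\kappa(H',H)=\langle T,H'\rangle-\langle H,T'\rangle$$
does not depend on $H$ and $H'$. It is antisymmetric, so $\theta(T,T)=0$. Since no edge skips a layer,
$$\kappa(H,H')=0\ \text{ if } H\prec H',\qquad \kappa(H,H')=\theta(T,T')\ \text{ if } H'\prec H. \tag{5}$$
In particular, prefixes $H\prec J$ of one strand satisfy $H\subsetneq J$ and
$$2q(J-H)=\kappa(H,H)+\kappa(J,J). \tag{6}$$

Let $S$ and $X_i$ be as in Step 1. Put $H=(T\cap(X_0\cup\dots\cup X_{i-1}))\setminus S$ and $J=H\cup S$. Both end in the window, and $H\prec J$. By (6), one of $\kappa(H,H)$ and $\kappa(J,J)$ is at most 1.

Take successive windows $I_1,\dots,I_{4r^2+4}$, with one layer between each window and the next. For every $T$ and $j$, choose a prefix $H_j^T$ ending in $I_j$ with $\kappa(H_j^T,H_j^T)\le1$. By (6) and Lemma 6(b), the set
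$$T[i,j]=H_j^T\setminus H_i^T$$
is tight whenever $i<j$.

*Step 3: $\theta$ vanishes.* Otherwise $\theta(T,T')\ge1$ for some $T\ne T'$. By (4) and (5), if $H\prec H'\prec J\prec J'$, then $\langle J-H,J'-H'\rangle=-\theta(T,T')$. For interlaced prefixes of a single strand, the product is 0. Thus
$$q\big(T[1,5]+T[2,6]+T'[3,7]+T'[4,8]\big)=4-4\theta(T,T')\le0 .$$
This vector is nonconstant with entries in $\{0,1,2\}$, which contradicts Lemma 6(b).

For each even $j\le4r^2+2$, choose a positive edge $a_jb_j$ in the layer between $I_j$ and $I_{j+1}$. There are $2r^2+1$ such indices. So there are strands $T,T'$ and three indices $j$ with $a_j\in T$ and $b_j\in T'$.

*Step 4: the case $T\ne T'$.* Fix one of the three indices. We pass from $H_j^T$ to $H_{j+1}^T$ by adding one node at a time, keeping $S=H\setminus H_1^T$ tight for the current prefix $H$. This is possible: if $U=H_{j+1}^T\setminus H$ is nonempty, then $q(S+U)=1$ gives $\langle S,U\rangle=-q(U)<0$. So some $x\in U$ has $\langle S,x\rangle<0$, and $S+x$ is tight. By (6), $\kappa(H,H)$ is constant along this chain, and hence at most 1. Build the same kind of chain for $T'$.

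One step of the first chain adds $a_j$, and one step of the second adds $b_j$. Since $\langle a_j,b_j\rangle=1$, equation (4) shows that $\kappa$ is nonzero on some pair of prefixes from the two chains.

For two of the three indices, these nonzero integers have the same sign. Let $(H,H')$ be the earlier pair and $(J,J')$ the later one. By (4), (5) and Step 3,
$$|\langle J-H,J'-H'\rangle|=|\kappa(H,H')+\kappa(J,J')|\ge2 .$$
The sets $J\setminus H$ and $J'\setminus H'$ are disjoint, and they are tight by (6). So their sum or their difference has $q\le0$, contradicting Lemma 6(b).

*Step 5: the case $T=T'$.* Take two of the indices, $j<l$, and consider the five consecutive tight sets
$$L=T[j-1,j],\quad U=T[j,j+1],\quad M=T[j+1,l],\quad U'=T[l,l+1],\quad L'=T[l+1,l+2].$$
Consecutive sets have a tight union, so their product is $-1$. Nonconsecutive sets are joined by no edge. All neighbors of $U$ in $T$ lie in $L\cup U\cup M$, so $\langle L+U+M,x\rangle=0$ for $x\in U$. By Lemma 6(b), the products $\langle L,x\rangle$ and $\langle M,x\rangle$ lie in $\{-1,0,1\}$.

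The graph $G[U]$ is connected, because each component contributes at least 1 to $q(U)$. Take a shortest path in it from a node not orthogonal to $L$ to a node not orthogonal to $M$. It carries a root $y$ with $\langle L,y\rangle=-1$ and $\langle M,y\rangle=\pm1$. Then $\langle U,y\rangle=1-\langle M,y\rangle$. The vector $z=U-y$ is supported in $U$ and has entries in $\{0,1,2\}$.

If $\langle M,y\rangle=-1$, then $q(z)=0$, so $z=0$ by Lemma 6(b). Then $G[U]$ is a path of negative edges, although it contains $a_jb_j$. Hence $\langle M,y\rangle=1$, which gives $q(z)=2$ and $\langle M,z\rangle=-2$.

The same argument, with $L'$ and $U'$, gives a vector $z'$ supported in $U'$ with the same properties. Then
$$q(z+2M+z')=2+4+2-4-4=0,$$
which again contradicts Lemma 6(b). ∎

*Proof of Theorem 2.* By Lemmas 8 and 9, critical graphs have at most $\rho_0$ positive edges, for some constant $\rho_0$.

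(a) The condition is necessary by Proposition 1. Conversely, let $G$ be unstable. By Lemma 1 and its proof, it has an induced subgraph $G'$ of one of three kinds: a node with a negative self-loop, a path with two loopless ends, or a graph for which $G'^\circ$ is critical up to switching. In each case $G'$ is connected, $\mathcal S(G')\ge0$, and the two stated bounds hold. In the third case this follows from Lemma 6(c).

(b) Subdividing a negative edge preserves $q(V)$, so every subdivision of a member of $\mathcal F$ is unstable.

Conversely, take a critical graph. By Lemma 6(a), a node with $p$ positive edges has degree $2+2p$. So at most $2\rho_0$ nodes have degree greater than 2, and their degrees sum to at most $8\rho_0$. As long as some node of degree 2 has nonadjacent neighbors, replace it by a negative edge. At the end, either the graph is a triangle or every node of degree 2 has a neighbor of larger degree. The resulting graph belongs to $\mathcal F$. ∎

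**Remark 1.** Subdivisions cannot be avoided, since every cycle of negative edges is critical. Cycles alone do not suffice. Join the ends of a positive edge by three internally disjoint paths of negative edges, each of length at least two. The resulting looped graph has $q(V)=0$, although all its induced cycles are frustrated.

## 6. Deciding Stability

### 6.1. A linear-time algorithm

**Theorem 3.** *Whether a signed graph is stable can be decided deterministically in time $O(n+m)$ on a word RAM.*

The dynamic program fixes the values on a few nodes and optimizes over a clique. Crowston, Jones and Mnich [15] use the same device for Max-Cut.

*Proof.* By Lemma 1 we may assume that $G$ is looped. Compute a $k$-good tree decomposition, with $k$ as in Theorem 1, and root it. It has at most $n$ bags, of total size $O(n)$.

The graphs $G[X]$ for all bags $X$ can be listed in time $O(n+m)$. Indeed, for an edge of $G[X]$, either $X$ is the highest bag containing it or the edge lies in the parent adhesion set. The $O(n)$ pairs inside adhesion sets can be looked up together by radix sort.

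*Finding the cliques.* Call two nodes of a bag $X$ a *conflict* if they are nonadjacent or lie together in an adjacent bag. Greedily choose a maximal family of disjoint conflicts, stopping if it exceeds $10k$ pairs. To do this in linear total time, first scan the adhesion sets, and then scan the remaining nodes while maintaining a clique.

If $G$ is stable, every conflict meets $Z_X$. So we reject if more than $10k$ pairs are found. Otherwise let $K_X$ consist of the nodes of $X$ that lie neither in a chosen pair nor in the parent bag. Then $|X\setminus K_X|\le21k$, the cliques $K_X$ are pairwise disjoint, and each child bag meets $K_X$ in at most one node.

Next we look for signs $\sigma_u$ with $w_{uv}=\sigma_u\sigma_v$ on $K_X$. They can be read off the edges at one node. If they do not exist, we reject by Lemma 2(b).

*Minimizing.* Put $\Phi(y)=(n+1)q(y)-\sum_iy_i^2$. Since $q$ is integer-valued, $G$ is unstable exactly when the minimum of $\Phi$ over ternary vectors is negative.

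Charge each monomial of $\Phi$ to the highest bag containing its nodes. For each bag $X$ and each ternary assignment to its parent adhesion set, we compute the minimum total of the terms charged at or below $X$. We proceed from the leaves upward.

At $X$, enumerate the at most $3^{21k}$ assignments to $X\setminus K_X$. Once one is fixed, the table of each child depends on at most one remaining variable. The quantity to be minimized therefore has the form
$$\text{constant}+\sum_{u\in K_X}g_u(y_u)+\frac{n+1}2\Big(\sum_{u\in K_X}\sigma_uy_u\Big)^2 .$$
Process the nodes of $K_X$ one by one, storing the best value of $\sum g_u(y_u)$ for each partial sum $\sum\sigma_uy_u$. This takes time $O(|K_X|^2)$. As the $K_X$ are disjoint cliques, $\sum_X|K_X|^2\le n+2m$. All numbers have $O(\log n)$ bits, so the total time is linear. ∎

A *block-sequential* scheme is an ordered partition $\mu=(I_1,\dots,I_p)$ of $V$ whose blocks are updated in turn, each in parallel.

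**Corollary 1.** *Given a signed graph and a block-sequential scheme $\mu$, one can decide in time $O(n+m)$ whether all attractors under $\mu$ are fixed points for all thresholds.*

*Proof.* By [4, Theorem 4], this holds if every $G[I_j]$ is stable. Conversely, suppose $G[I_j]$ has a limit cycle. Freeze the other nodes in state $-1$ with large thresholds, and absorb their contribution into the thresholds of $I_j$. The limit cycle then persists under $\mu$. So it suffices to apply Theorem 3 to each block. ∎

### 6.2. Heavier self-loops

The definition of stability makes sense for any symmetric integer matrix $W$.

**Theorem 4.** *Deciding stability is coNP-complete for graphs with edge weights $\pm1$ and a self-loop of weight 2 at every node.*

We use the following weighted form of [4, Lemmas 1, 2 and 5].

**Lemma 10.** *A symmetric integer matrix $W$ is unstable if and only if some nonzero ternary vector $y$ satisfies $y_i(Wy)_i\le-1$ whenever $y_i\ne0$.*

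*Proof.* Replacing $W$ by $W+\frac12I$ removes ties without changing the dynamics. So limit cycles have period two by [2]. Given a limit cycle $x,x'$, put $y=(x-x')/2$. If $y_i\ne0$, then $y_i((Wx)_i-b_i)\le-1$ and $y_i((Wx')_i-b_i)\ge1$. Subtracting gives the claim.

Conversely, freeze the nodes outside the support of $y$ in state $-1$, and put $b_i=-\sum_{j:y_j=0}w_{ij}$ on the support. The states on the support then alternate between $y$ and $-y$. ∎

*Proof of Theorem 4.* Lemma 10 gives membership in coNP. Call a node *active* if $y_i\ne0$. Call an edge *good* if $w_{ij}y_iy_j=-1$, and *bad* if $w_{ij}y_iy_j=1$. The condition of Lemma 10 says that each active node has at least three more good edges than bad ones.

Given a 3-CNF formula, create one node for each variable, each of its two literals, each clause, and each occurrence of a literal in a clause. Add edges and further nodes as follows.

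- Join each variable to its two literals by positive edges. All other edges are negative.
- Join each occurrence to its literal and to its clause.
- Give each occurrence one new private neighbor, and each literal four. Call these nodes *anchors*.
- Add a cycle $C$ in which every node has exactly one neighbor outside $C$. Choose these edges so that each anchor has three neighbors in $C$, each clause two, and each variable four, and no other node outside $C$ has any.

Given a satisfying assignment, put $y=0$ on the false literals and their occurrences, and $y=1$ elsewhere. Every active node satisfies the condition.

Conversely, let $y\ne0$ satisfy it. If $C$ were inactive, the anchors would be inactive, then the variables and occurrences, and then all nodes. So some node of $C$ is active. Nodes of $C$ have degree three, so $C$ and all its neighbors carry one common value, say 1.

The fourth edge of an anchor cannot be bad, so literals and occurrences have values in $\{0,1\}$. A variable then has four good edges and tolerates at most one active literal. Each clause needs an active occurrence. That occurrence has degree three, so its literal is active. The active literals thus extend to a satisfying assignment. ∎

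## 7. Discussion

Although the stability index is NP-hard to compute, its negativity on all induced subgraphs can be tested in linear time and is governed by finitely many subdivision types. Unless P = NP, the algorithmic result does not extend to self-loops of weight 2.

Our proofs give neither a practical value of $k$ nor the optimal $\rho_0$. It remains to list the critical graphs explicitly, and Lemma 6 should make a computer search feasible. For periodic schemes with overlapping blocks, Theorem 3 tests the sufficient condition of [4] in polynomial time. We leave open an exact characterization for those schemes.

## References

[1] W. S. McCulloch, W. Pitts, A logical calculus of the ideas immanent in nervous activity, *Bull. Math. Biophys.* 5 (1943).

[2] E. Goles, J. Olivos, Periodic behaviour of generalized threshold functions, *Discrete Math.* 30 (1980).

[3] E. Goles, G. A. Ruz, Dynamics of neural networks over undirected graphs, *Neural Networks* 63 (2015).

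[4] E. Goles, P. Montealegre, M. Ríos-Wilson, S. Sené, Dynamical stability of threshold networks over undirected signed graphs, arXiv:2309.01854.

[5] G. Greaves, J. Koolen, A. Munemasa, Y. Sano, T. Taniguchi, Edge-signed graphs with smallest eigenvalue greater than −2, arXiv:1309.5178.

[6] F. Bridoux, C. Gaze-Maillot, K. Perrot, S. Sené, Complexity of limit-cycle problems in Boolean networks, arXiv:2001.07391.

[7] A. Drobyshev, G. Bokov, A complete complexity dichotomy for cyclic attractor detection in Boolean networks with restricted local rules, arXiv:2606.30270.

[8] Z. Wang, Finiteness of non-decomposable critically frustrated signed graphs, arXiv:2611.06017.

[9] T. Korhonen, Linear-time algorithms for $k$-edge-connected components, $k$-lean tree decompositions, and more, *STOC 2025*; arXiv:2411.02658.

[10] T. Abrishami, B. Alecu, M. Chudnovsky, S. Hajebi, S. Spirkl, Induced subgraphs and tree decompositions VII. Basic obstructions in $H$-free graphs, *J. Combin. Theory Ser. B* 164 (2024).

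[11] T. Gallai, Maximum-Minimum Sätze und verallgemeinerte Faktoren von Graphen, *Acta Math. Acad. Sci. Hungar.* 12 (1961).

[12] N. Robertson, P. D. Seymour, Graph minors XIII. The disjoint paths problem, *J. Combin. Theory Ser. B* 63 (1995).

[13] C. M. Ringel, *Tame Algebras and Integral Quadratic Forms*, Lecture Notes in Mathematics 1099, Springer, 1984.

[14] P. Erdős, R. Rado, Intersection theorems for systems of sets, *J. London Math. Soc.* 35 (1960).

[15] R. Crowston, M. Jones, M. Mnich, Max-Cut parameterized above the Edwards–Erdős bound, arXiv:1112.3506.
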